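# Near-Linear-Space Data Structures Cannot Beat Enumeration in MAP Inference with Very Sparse Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**

MAP inference over large label sets can be accelerated by preprocessing the factor tables and passing sparse messages. In the Greedy Direction Method of Multiplier (GDMM) of Huang et al., a pairwise factor with $k$ labels per variable and $s$-sparse messages finds its best state by enumerating the $s^2$ pairs of active labels and consulting sorted lists for the rest. We show that for very sparse messages this enumeration cannot be shortened. In the cell-probe model, every exact data structure of size $k^2\,\mathrm{polylog}\,k$ needs $(1-o(1))s^2$ probes when $s\to\infty$ and $s=o(\log k/\log\log k)$. In the same range, $s^2+4s+1$ probes suffice with linear size. For factors of fixed order $r$ in graphs of bounded degree, the tight bound is $(1\pm o(1))s^r$ per factor when $s\to\infty$ and $s^{r-1}=o(\log k/\log\log k)$. The lower bound is unconditional and holds for 0/1 tables. It also applies to the total cost of solving the MAP problem or its LP relaxation by any method. In the same range, success probability $\alpha$, or an $\alpha$-approximation over given candidate labels, still costs an $\alpha-o(1)$ fraction of the enumeration.

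## 1 Introduction

In many graphical models the factor tables are large and fixed, while the evidence changes from one query to the next and favors only a few labels of each variable. It is then natural to index the tables once and to answer each query from a small part of the index.

Huang et al. [1] built an LP solver, GDMM, around this idea. Its basic step finds the best state of a factor under sparse messages. For a $k\times k$ table and messages with $s$ nonzero entries, they divide the states into four classes. Three are served by pre-built sorted lists. The fourth consists of the $s^2$ states in which both labels carry a message, and it is searched exhaustively. Their bound of $O(s^2)$ is independent of $k$, but it is quadratic in the length of the messages. Could a better data structure remove the exhaustive search?

We make two contributions. First, we show that with near-linear space and $s=o(\log k/\log\log k)$ the answer is no, and that even the leading constant cannot be improved. The data structure may store arbitrary functions of all the tables, use unlimited preprocessing time, and probe adaptively and at random. The bound extends to higher-order factors, and it adds up over the factors of any graph of bounded degree. It constrains every inference algorithm, including those that pass no messages. A selection procedure of linear size matches it up to lower-order terms.

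Second, we prove a general simulation theorem from which these bounds follow. Suppose that a random query touches $m$ entries of random tables, in a pattern of low degree. If a near-linear-space structure makes $t$ probes, then all but $t+o(m)$ of those entries look, on average, like fresh randomness, even given the output and the other entries.

The results are asymptotic in $k$. They bound the cost of a query, and they do not say that each iteration within one run must pay that cost again.

## 2 Related Work

McAuley and Caetano [2] used presorted factor tables to speed up max-product message passing. GDMM [1] combines sorted lists with sparse messages. Gidel et al. [3] identified a gap in its convergence proof and analyzed a more general method. Our results do not rely on any convergence claim.

On a 0/1 table, selection contains the Boolean vector-matrix-vector problem. The online matrix-vector conjecture [4] predicts nearly quadratic running time for dense vectors. Padding does not carry this prediction to logarithmic $s$, because all answers for an $s\times s$ matrix then fit in a table of size $\mathrm{poly}(k)$. In the cell-probe model [5], the quadratic bound is false for dense vectors: Larsen and Williams [6] achieved $\tilde O(k^{7/4})$ probes, and Chakraborty, Kamma and Larsen [7] achieved $\tilde O(k^{3/2})$.

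The closest unconditional lower bounds also concern dense vectors. Those in [7] assume that the matrix is stored verbatim with at most $k^2/4$ extra bits, which leaves no room for sorted lists. For unrestricted encodings of linear size, Chattopadhyay et al. [8] and Natarajan Ramamoorthy and Rashtchian [9] prove bounds of up to $\Omega(k)$ over $\mathbb F_2$. These are linear in the support of the query. Clifford, Grønlund and Larsen [10] obtain a quadratic bound for matrix-vector products, using fields of size $2^{\Theta(k)}$ and cells of $\Theta(k)$ bits. We know of no earlier cell-probe bound superlinear in $s$ for $s$-sparse Boolean vector-matrix-vector queries.

The two standard methods, applied directly, stop at $\Omega(s)$. The communication method [11] stops there because a query is only as long as $O(s)$ addresses. Cell sampling [12, 13] counts the queries that can be answered from a $p$ fraction of the memory, which is about a $p^t$ fraction of all queries. However, a square submatrix holding a $p$ fraction of the entries already contains about a $p^s$ fraction of the queries, so the count gives no contradiction once $t>s$.

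We get past this obstacle by showing that a large batch of random queries cannot concentrate on a few such submatrices, and that outside them every entry must be paid for separately. Several ingredients are borrowed:

- Encoding the probes of a batch of queries as one set is due to Pătraşcu and Thorup [14].
- Our decomposition is a one-sided form of weak regularity [15]. A similar greedy covering is used for upper bounds in [6].
- Our counting lemma is an elementary relative of the sparse counting lemma of Cook, Dembo and Pham [16].
- Revealing some entries so that the others look random is the theme of presampling in cryptography [17].

## 3 Model and Algorithm

We first define the model (Sec. 3.1). We then give a selection procedure for factors of large domain (Sec. 3.2) and describe the corresponding problem with many binary factors (Sec. 3.3). Logarithms are natural unless a base is shown.

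### 3.1 MAP Inference with Preprocessed Factors

Fix a factor graph with variables $\mathcal V$ and factors $\mathcal F$. Each variable has label set $[k]$ and belongs to at most $D$ factors. Each factor $f$ has a set $\partial(f)$ of exactly $r\ge2$ variables. Factors on the same set can be merged, so we assume that these sets are distinct. The MAP problem is
$$\max_x\ \sum_{i\in\mathcal V}\theta_i(x_i)+\sum_{f\in\mathcal F}\theta_f(x_{\partial(f)}).\tag{1}$$
We call the second sum the *factor score*. The LP relaxation replaces labels and factor states by distributions $\boldsymbol x_i$ and $\boldsymbol y_f$, and requires $\boldsymbol y_f$ to have marginal $\boldsymbol x_i$ for each $i\in\partial(f)$.

A *data structure with overhead $R\ge2$* maps the tables $(\theta_f)_{f\in\mathcal F}$ to at most $R|\mathcal F|k^r$ cells of $w\le R$ bits each. The map is arbitrary. The query algorithm knows the graph and the query, and probes cells adaptively. Computation is free. Preprocessing and queries may share random coins. The *cost* is the maximum, over tables and queries, of the expected number of probes.

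We consider four tasks. A vector is $s$-sparse if it has at most $s$ nonzero entries.

- **Selection.** Given $s$-sparse messages $u_{if}\in\mathbb R^k$, return for every $f$ a state $a$ maximizing $\theta_f(a)+\sum_{i\in\partial(f)}u_{if}(a_i)$. This is the greedy step of [1, Sec. 3.2] when no state is excluded as already active.
- **MAP.** Given $s$-sparse unary scores $\theta_i$, return a maximizer of (1).
- **LP.** Given the same input, return an optimal solution of the relaxation.
- **Approximation.** Given sets $A_i$ of $s$ candidate labels, return a labeling in $\prod_iA_i$.

For the first three tasks, *quality $\alpha$* means that the answer is correct with probability at least $\alpha$ on every input. For the last task the tables are nonnegative, and quality $\alpha$ means that the expected factor score is at least $\alpha$ times the best factor score in $\prod_iA_i$.

### 3.2 Selection for a Factor of Large Domain

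**Proposition 1.** *Suppose that table entries have $b$ bits and that $r^s\le k$. Selection on one factor has a deterministic data structure with $O_r(k^r)$ cells of $b+r\lceil\log_2k\rceil$ bits and $s^r+O_r(s^{r-1})$ probes. For $r=2$ it makes at most $s^2+4s+1$ probes.*

*Proof.* Enlarge the support of message $i$ to a set $A_i$ of size $s$, and call $\prod_iA_i$ the *box*. As in [1], we divide the states into classes. A class fixes some coordinates to labels in their sets $A_i$, and requires each of the other $h$ coordinates to lie outside its set. The message term is constant on a class, so it suffices to find the largest table entry in each class. Break ties by a fixed order.

*Case $h=0$.* Read the $s^r$ entries of the box. Each entry is stored together with its rank in each of the $r$ axis-parallel lines through it.

*Case $h=1$.* The class is a line with $s$ entries removed, and we already know their ranks. One probe into the sorted line, at the first rank not among them, returns the best remaining entry and its position. This takes $rs^{r-1}$ probes in total.

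*Case $h\ge2$.* For each slice of the table with $h$ free coordinates, build a bounded search tree, a standard device in fault-tolerant data structures (see [18]). A node corresponds to sets $B_i$ of at most $s$ excluded labels, one set for each free coordinate. All are empty at the root. The node stores the position and value of the best entry that avoids these sets. If $|B_i|<s$, the node has an $i$-th child, which adds the $i$-th label of that entry to $B_i$.

The query starts at the root. While the stored entry has a label in $A_i$ for some free $i$, it moves to child $i$. This preserves $B_i\subseteq A_i$, and the child exists because the label lies in $A_i\setminus B_i$. After at most $hs+1$ probes, the stored entry belongs to the class. It is then the best entry of the class.

Laid out as a complete $h$-ary tree, this structure takes at most $2h^{hs}\le2k^h$ cells. There are $\binom rhk^{r-h}$ slices, and a query visits $\binom rhs^{r-h}$ of them. Summing over $h$ gives the stated bounds. ∎

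### 3.3 A Large Number of Factors

The second algorithm of [1] treats binary variables with many pairwise factors, and activates all factors between active variables. The following task isolates that quadratic cost.

- **Binary MAP.** A table $\theta\in\{0,1\}^{k\times k}$ is preprocessed into at most $Rk^2$ cells of at most $R$ bits. A query gives sets $A_1,A_2\subseteq[k]$ of size $s$ and asks for a maximizer of
$$\sum_{a,b}\theta(a,b)\,x_ax'_b-\sum_ac_1(a)x_a-\sum_bc_2(b)x'_b,\qquad x,x'\in\{0,1\}^k.$$
Here $c_i$ equals $1/4$ on $A_i$ and $k+1$ elsewhere.

Only the $2s$ candidate variables can be switched on at an optimum, so $s^2$ probes suffice.

## 4 Lower Bound Analysis

Our bounds use an accuracy $\varepsilon\in(0,1]$ and an integer $g$ satisfying
$$1\le g\le s^{r-1},\qquad C_r\,\frac{Dg}{\varepsilon}\,\log\frac{RDs}{\varepsilon}\le\log k,\tag{2}$$
where $C_r$ is a sufficiently large constant depending only on $r$. The main case is $g=s^{r-1}$, for which $sg$ is the size of the box.

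**Theorem 1 (Factors of large domain).** *Assume (2). On every factor graph as in Sec. 3.1, a data structure with overhead $R$ and quality $\alpha$ for Selection, MAP, LP or Approximation has cost*
$$t\ \ge\ |\mathcal F|\,\big((\alpha-\varepsilon)\,sg-1\big).$$
*This holds even if all table entries are 0 or 1.*

**Corollary 1.** *Fix $r$ and $D$. The following hold for each of the four tasks.*

1. *Let $R=\mathrm{polylog}\,k$, $s\to\infty$ and $s^{r-1}=o(\log k/\log\log k)$. Then quality $\alpha$ requires $(\alpha-o(1))|\mathcal F|s^r$ probes.*
2. *For each fixed $s$ there is $c>0$ such that, for large $k$ and $R\le k^c$, a structure of quality 1 for a single factor makes at least $s^r-1$ probes in the worst case.*
3. *There is $c>0$ such that, for $s\ge2$ and $Rs\le k^c$, quality $2/3$ requires*
$$\Omega\Big(|\mathcal F|\min\Big\{s^r,\ \frac{s\log k}{\log(Rs)}\Big\}\Big)\ \text{ probes.}$$

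For exact Selection with $O(\log k)$-bit entries, part 1 and Proposition 1 agree up to a factor $1+o(1)$. Part 2 is exact for Approximation on a 0/1 table: read all but one entry of the box, and return the unread state if no 1 was found.

**Theorem 2 (Many factors, and sparse bilinear forms).** *Assume (2) with $r=2$ and $D=1$. Consider data structures with at most $Rk^2$ cells of at most $R$ bits that succeed with probability at least $\alpha$ on every input.*

1. *Binary MAP has cost at least $(\alpha-\varepsilon)sg-1$.*
2. *Computing $u^{T}Mv$, for a preprocessed $M\in\mathbb F_2^{k\times k}$ and $s$-sparse $u,v$, has cost at least $(2\alpha-1-\varepsilon)sg$.*

Both theorems follow from a statement that does not depend on the task. Let $H$ be a hypergraph with $m$ distinct edges, each of size $r\ge2$, and with maximum degree at most $\Delta$. We identify $H$ with its set of edges. Each edge $e$ has a table $X_e$ indexed by $[\ell]^e$. All $m\ell^r$ entries are independent, with a common law $\pi$ on a finite set, and $X$ denotes their collection.

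A query $q$ gives every vertex a uniform label in $[\ell]$, independently of the other vertices and of $X$. Write $q_e$ for its restriction to $e$, and $Z_e=X_e(q_e)$ for the entry that it touches there.

**Theorem 3 (Simulation).** *Let $R\ge2$ and $\delta,\kappa\in(0,\frac12]$ satisfy*
$$\frac{16\,r\Delta}{\delta}\,\log\frac{R}{\delta\kappa}\le\log\ell.\tag{3}$$
*Suppose that a data structure stores $X$ in at most $Rm\ell^r$ cells of $w\le R$ bits, and makes $t$ probes on average over $X$, $q$ and its coins. Then there is a random variable $T$, defined jointly with these, that determines $q$, the output, a set $J\subseteq H$ and the values $(Z_e)_{e\in J}$, such that*
$$\mathbb E|J|\le t+\delta m,\tag{4}$$
$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}\big((Z_e)_{e\notin J}\mid T\big)\,\Big\|\,\pi^{\otimes(H\setminus J)}\Big)\le\kappa m.\tag{5}$$

Condition (3) does not involve $m$, which is why Theorem 1 holds for graphs of any size. Section 7 derives the theorems from five lemmas, and Section 8 proves the lemmas.

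## 5 Scope of the Bounds

**Space.** Some restriction on space is necessary. For $r=2$, with $O(k^3)$ cells one can store every two entries of a row, with their ranks, in one cell of twice the width. The procedure of Proposition 1 then makes only $s^2/2+O(s)$ probes.

**Sparsity.** Some restriction on $s$ is also necessary in Theorem 1. For $s=k/2$, Approximation on one pairwise 0/1 table can be solved optimally with high probability in $\tilde O(k^{3/2})$ probes, by one Boolean product [7] and a scan of one row.

For a single factor and polylogarithmic $s$ and $R$, the second term in part 3 of Corollary 1 has order $\log(\text{number of candidate queries})/\log R$. This is the limit of known techniques for explicit static problems [9, 13, 19]. Proving an $\Omega(s^2)$ bound for pairwise Approximation at $s=\omega(\log k)$ would break that barrier.

**Iterations.** Theorem 1 bounds one round of selection that starts without query-dependent state. It also bounds the total cost of a complete run. A solver may still cache entries between the iterations of that run.

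**Constants.** Small active sets are the regime reported in [1, Table 3], with average sizes between 1.66 and 12.7 for up to 1034 labels. The constants in (2) are too large to give numerical bounds for those data sets.

## 6 Conclusions and Future Work

With near-linear space and very sparse messages, preprocessing makes the inactive labels almost free, but gives no asymptotic saving on the combinations of active labels. In this range the exhaustive part of GDMM's selection step is optimal, including its leading constant. It remains open how large $s$ must be before a saving becomes possible. It is also open, for fixed $s$, where between space $k^{2+c}$ and $k^3$ the first probe can be saved.

## 7 Proof Roadmap

It suffices to prove Theorem 3 for deterministic structures. Indeed, (4) and (5) are linear, so we may fix the coins, include them in $T$, and average. We may also assume $t\le m$, since otherwise $T=(X,q)$ and $J=H$ satisfy the conclusion.

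The construction uses a positive integer $N\le\ell^r$ and numbers $\gamma\in(0,1]$ and $d\in(0,\frac12]$, all chosen below. Put
$$p=N/\ell^r,\qquad\sigma=d^{\,r\Delta}.$$
Write $\mathrm{vol}$ for the uniform probability measure on $[\ell]^r$.

Run $N$ independent queries $Q=(q^1,\dots,q^N)$ on the same tables. Let $W$ be the set of addresses probed by at least one of them. The *transcript* $\Pi$ consists of $W$ and the contents of those cells. Let $q=q^j$ for an independent uniform index $j\in[N]$. The pair $(X,q)$ then has the distribution required in Theorem 3.

**Lemma 1 (Transcript).** *Given $\Pi$, the tables $X$ and the query $q$ are independent. The output on $q$ is a function of $(\Pi,q)$. The mutual informations satisfy*
$$I(X;\Pi)\le NmR,\qquad I(q;\Pi)\le t\log(R/p)+m.$$

Call an entry *heavy* if the transcript makes it much more likely to be touched. The heavy entries of table $e$ are
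$$G_e=\Big\{a\in[\ell]^e:\ \Pr[q_e=a\mid\Pi]>\frac1{\gamma\ell^r}\Big\}.$$
This set is a function of $\Pi$, and $\mathrm{vol}(G_e)\le\gamma$. Let $X_G$ list the values of all heavy entries, and define
$$T=(\Pi,q,X_G),\qquad J=\{e:q_e\in G_e\}.$$
Then $T$ determines $q$, the output, $J$ and $(Z_e)_{e\in J}$.

**Lemma 2 (Light entries).** *The left side of (5) is at most $pRm/\gamma$.*

It remains to bound $|J|$. A *cylinder intersection* is a set $C=C_1\cap\dots\cap C_r\subseteq[\ell]^r$ in which membership in $C_i$ does not depend on coordinate $i$. For $r=2$ it is a submatrix. Call a set $B\subseteq[\ell]^r$ *spread* if
$$\mathrm{vol}(B\cap C)\le d\,\mathrm{vol}(C)+\sigma\quad\text{for every cylinder intersection }C.\tag{6}$$
Let $\mathcal U$ be the family of unions of at most $1/\sigma$ cylinder intersections.

**Lemma 3 (Decomposition).** *If $\mathrm{vol}(G)\le\gamma$, there is $U\in\mathcal U$ such that $\mathrm{vol}(U)\le\gamma/d$ and $G\setminus U$ is spread.*

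Choose such a set $U_e$ for each $G_e$ by a fixed rule. The next two lemmas handle the two parts of $G_e$. The set $U_e$ has so short a description that it cannot be fitted to the batch. Hitting many of the spread sets is so unlikely that it requires information about the query.

**Lemma 4 (Structured part).** *For every edge $e$,*
$$\Pr[q_e\in U_e]\le\frac\gamma d+\sqrt{\frac{r}{2\sigma p\ell}}.$$

**Lemma 5 (Spread part).**
$$\mathbb E\,\big|\{e:q_e\in G_e\setminus U_e\}\big|\le\frac{I(q;\Pi)+m\log2}{\log\big(1+\frac1{2d}\big)}.$$

The leading constant 1 in (4) arises because the price of a probe in Lemma 1, $\log(R/p)$, can be made almost equal to the price of an entry in Lemma 5.

**Proof of Theorem 3.** Set
$$\Lambda=\log\frac R{\delta\kappa},\qquad L=\frac{8\Lambda}\delta,\qquad d=\frac{e^{-L}}2,\qquad\gamma=\frac{\delta d}4,\qquad N=\Big\lfloor\frac{\kappa\gamma\ell^r}R\Big\rfloor.$$
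Then $\Lambda\ge\log8>2$ and $L\ge16\Lambda>32$. Condition (3) reads $\log\ell\ge2r\Delta L$. We have
$$\frac{2R^2}{\kappa\gamma}=\frac{16R^2}{\kappa\delta}\,e^L\le e^{L+3\Lambda}\le\ell.$$
Hence $N\ge1$, and
$$\frac{\kappa\gamma}{2R}\le p\le\frac{\kappa\gamma}R,\qquad\log\frac Rp\le L+3\Lambda.$$
Lemma 2 now gives (5).

By Lemmas 1 and 5 and the assumption $t\le m$, the spread parts contribute to $\mathbb E|J|$ at most
$$\frac{t(L+3\Lambda)+2m}L\le t+\frac{4\Lambda m}L=t+\frac{\delta m}2.$$

For the structured parts, $\gamma/d=\delta/4$. The square root in Lemma 4 is at most $\delta/4$ provided that $\ell\ge8r/(\sigma p\delta^2)$. This holds because
$$\log\frac{8r}{\sigma p\delta^2}\le r\Delta(L+1)+(L+3\Lambda)+(r+3\Lambda)\le2r\Delta L.$$
The last step uses $r\Delta+r\le r\Delta L/16$ and $L+6\Lambda\le\frac{11}8L\le\frac{11}{16}r\Delta L$. So the structured parts contribute at most $\delta m/2$, which proves (4). ∎

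**Proof of Theorem 1.**

*The instances.* Condition (2) implies $s\le k$. Let $\ell=\lfloor k/s\rfloor\ge k/(2s)$, and identify $s\ell$ of the labels with $\mathbb Z_s\times[\ell]$. Choose $\Gamma\subseteq\mathbb Z_s^{r-1}$ of size $g$, and put
$$K=\{(j,\,j+c_2,\dots,j+c_r):\ j\in\mathbb Z_s,\ (c_2,\dots,c_r)\in\Gamma\}.$$
This set has $sg$ elements, and each value occurs $g$ times in each coordinate.

The hypergraph $H$ has vertex set $\mathcal V\times\mathbb Z_s$. For each factor $f$ on variables $(i_1,\dots,i_r)$ and each $(j_1,\dots,j_r)\in K$, it has the edge $e=\{(i_1,j_1),\dots,(i_r,j_r)\}$. These edges are distinct. There are $m=|\mathcal F|sg$ of them, and the maximum degree is at most $Dg$. Set
$$\delta=\frac\varepsilon4,\qquad\beta=\frac{\delta}{rDsg},\qquad\kappa=(\beta\delta)^2,\qquad\pi=\mathrm{Bernoulli}(\beta).$$
For each such $f$ and $e$, define
$$\theta_f\big((j_1,a_1),\dots,(j_r,a_r)\big)=X_e(a_1,\dots,a_r).$$
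All other table entries are zero.

A query $q$ defines the candidate sets $A_i=\{(j,q_{(i,j)}):j\in\mathbb Z_s\}$. The box of $f$ then contains one state of value $Z_e$ for each edge $e$ of $f$, and its other states have value zero. For Selection, use the messages $u_{if}=2\cdot\mathbf 1_{A_i}$. For MAP and LP, use the unary scores $\theta_i=(D+1)\mathbf 1_{A_i}$.

The memory has at most $R'm\ell^r$ cells, where $R'=(2s)^rR$. Moreover,
$$\log\frac{R'}{\delta\kappa}=O_r\Big(\log\frac{RDs}\varepsilon\Big),\qquad\log\ell\ge\log k-\log(2s).$$
So for large $C_r$, condition (2) implies (3) with $R'$ in place of $R$ and $\Delta=Dg$. Take $T$ and $J$ from Theorem 3.

In each task the output specifies a state, or a distribution on states, for every factor. Let $y_e$ be the mass that it puts on the box state belonging to $e$. Set all $y_e=0$ if the output is malformed. The numbers $y_e\in[0,1]$ are determined by $T$, and $\sum_ey_e\le|\mathcal F|$. We bound the expectation of $\Phi=\sum_ey_eZ_e\ge0$ from both sides.

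*A good answer has a large score.* Call an edge $e$ of $f$ *isolated* if $Z_e=1$ and $Z_{e'}=0$ for every other edge $e'$ of $f$ or of a factor sharing a variable with $f$. There are at most $rDsg$ such edges $e'$. The number $\mathrm{Iso}$ of isolated edges therefore satisfies $\mathbb E\,\mathrm{Iso}\ge(1-\delta)\beta m$. Isolated edges belong to factors with disjoint sets of variables, so some labeling in $\prod_iA_i$ has factor score at least $\mathrm{Iso}$.

In Selection, box states score at least $2r$ and all other states score at most $2r-1$. A correct answer thus picks a best state in every box, and has $\Phi\ge\mathrm{Iso}$.

In MAP and LP, every optimum is supported on the candidates. To see this, suppose that a non-candidate label of variable $i$ has mass $z>0$. Replace it by a candidate label, both in $\boldsymbol x_i$ and in all incident factors. This preserves feasibility, gains $(D+1)z$ in unary score, and loses at most $Dz$ in factor score. The unary score is constant on solutions supported on the candidates, so a correct answer again has $\Phi\ge\mathrm{Iso}$.

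In Approximation, $\Phi$ is the factor score of the output. Hence, in all four tasks,
$$\mathbb E\,\Phi\ge\alpha\,\mathbb E\,\mathrm{Iso}\ge\alpha(1-\delta)\beta m.\tag{7}$$

*Few probes give a small score.* For $e\notin J$, let $b_e=\Pr[Z_e=1\mid T]$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. By (5), Pinsker's inequality and Cauchy–Schwarz,
$$\mathbb E\sum_{e\notin J}|b_e-\beta|\le m\sqrt\kappa=\beta\delta m.$$
Since $y$ and $J$ are determined by $T$, it follows that
$$\mathbb E\sum_{e\notin J}y_eZ_e\le\beta|\mathcal F|+\beta\delta m.$$
Since $\mathbb E\sum_eZ_e=\beta m$, it also follows that
$$\mathbb E\sum_{e\in J}Z_e=\beta m-\mathbb E\sum_{e\notin J}b_e\le\beta\,\mathbb E|J|+\beta\delta m.$$
Adding these bounds and using (4), we obtain
$$\mathbb E\,\Phi\le\beta\,\big(t+|\mathcal F|+3\delta m\big).\tag{8}$$
Together, (7) and (8) give $t\ge(\alpha-4\delta)m-|\mathcal F|$, as claimed. ∎

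**Proof of Corollary 1.** For part 1, take $g=s^{r-1}$ and $\varepsilon=(g\log\log k/\log k)^{1/2}=o(1)$. Then $\log(RDs/\varepsilon)=O(\log\log k)$, so (2) holds for large $k$.

For part 2, take $g=s^{r-1}$ and $\varepsilon=1/(2s^r)$. Condition (2) holds for small $c$ and large $k$. The cost is at least $s^r-3/2$, so some execution makes at least $s^r-1$ probes.

For part 3, take $\varepsilon=1/12$ and the largest $g$ allowed by (2). For small $c$ this exists and has order $\min\{s^{r-1},\log k/\log(Rs)\}$. Since $sg\ge2$, we have $\frac7{12}sg-1\ge\frac1{12}sg$. ∎

**Proof of Theorem 2.** Use the instances above with one pairwise factor, so that $m=sg$.

For part 1, $\mathrm{Iso}$ is the indicator that the box contains exactly one 1. In that case the unique optimum of Binary MAP switches on just the row and the column of that entry. Whenever the output switches on exactly one row and one column, read it as the corresponding state. Otherwise set $y=0$. A correct answer then has $\Phi\ge\mathrm{Iso}$, so (7) and (8) apply unchanged.

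For part 2, let $\pi$ be uniform on $\mathbb F_2$, and take $\delta=\varepsilon/2$ and $\kappa=\delta^2/(2m)$. Condition (3) follows from (2) as before. For $u=\mathbf 1_{A_1}$ and $v=\mathbf 1_{A_2}$, the correct answer is $\sum_eZ_e$.

Condition on a value of $T$ with $J\ne H$. If the entries outside $J$ were exactly uniform, the output would be correct with probability $1/2$. By Pinsker's inequality, Jensen's inequality and (5),
$$\alpha\le\tfrac12+\tfrac12\Pr[J=H]+\sqrt{\kappa m/2}.$$
Thus $\Pr[J=H]\ge2\alpha-1-\delta$. Now (4) gives $t\ge(2\alpha-1-2\delta)m$. ∎

## 8 Proof of Lemmas

We write $\mathsf H$ for Shannon entropy.

**Proof of Lemma 1.** Fix a possible transcript $(W_0,c)$. It occurs exactly when both of the following hold:

- the memory built from $X$ agrees with $c$ on $W_0$;
- the queries in $Q$, when their probes are answered from $c$, never leave $W_0$ and together probe all of it.

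The first condition involves only $X$, and the second only $Q$. So $X$ and $Q$ remain independent given $\Pi$, and hence so do $X$ and $q$. The execution on $q$ can be replayed from $\Pi$, which determines its output.

Since $X$ and $Q$ are independent,
$$I(X;\Pi)\le I(X;\Pi\mid Q)=\mathsf H(\Pi\mid Q),\qquad I(Q;\Pi)\le I(Q;\Pi\mid X)\le\mathsf H(W).$$
Given $Q$, run the queries in order and list the contents of the cells as they are first probed. This is a prefix-free code for $\Pi$, of expected length $w\,\mathbb E|W|\le wNt$ bits. Therefore $I(X;\Pi)\le NmR$.

For $\lambda\in(0,1]$, a bit with mean $x$ has entropy at most
$$x\log(1/x)+x\le x\log(1/\lambda)+\lambda.$$
Apply this to the indicator that a cell belongs to $W$, with $\lambda=p/R$, and sum over the at most $Rm\ell^r$ cells. This gives
$$\mathsf H(W)\le Nt\log(R/p)+Nm.$$
Finally, convexity of relative entropy and independence of the queries give
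$$I(q;\Pi)\le\frac1N\sum_{j=1}^NI(q^j;\Pi)\le\frac1NI(Q;\Pi).\qquad∎$$

**Proof of Lemma 2.** We use a form of Shearer's inequality. Let $P$ be a law on $n$ coordinates, and let $P_A$ be its marginal on a set $A$. If a random set $A$ contains each coordinate with probability at most $\eta$, then
$$\mathbb E_A\,\mathrm{KL}(P_A\|\pi^{\otimes A})\le\eta\,\mathrm{KL}(P\|\pi^{\otimes n}).\tag{9}$$
To prove this, let $z_i\ge0$ be the expected relative entropy, with respect to $\pi$, of coordinate $i$ given all earlier coordinates. By the chain rule, $\sum_iz_i=\mathrm{KL}(P\|\pi^{\otimes n})$. By convexity, conditioning on fewer coordinates can only decrease each term. So $\mathrm{KL}(P_A\|\pi^{\otimes A})\le\sum_{i\in A}z_i$, and averaging gives (9).

Now condition on $(\Pi,X_G)$, and let $P$ be the conditional law of the entries that are not heavy. By Lemma 1, $q$ is conditionally independent of these entries and has law $\mathrm{Law}(q\mid\Pi)$. Hence $A=\{(e,q_e):e\notin J\}$ contains each of them with probability at most $1/(\gamma\ell^r)$. Also, the law of $(Z_e)_{e\notin J}$ given $T$ is $P_A$.

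The chain rule and Lemma 1 give
$$\mathbb E\,\mathrm{KL}(P\|\pi^{\otimes})\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid\Pi)\,\|\,\pi^{\otimes}\big)=I(X;\Pi)\le NmR,$$
where each product is over the appropriate entries. By (9), the left side of (5) is at most $NmR/(\gamma\ell^r)=pRm/\gamma$. ∎

**Proof of Lemma 3.** Start with $U=\emptyset$. While some cylinder intersection $C$ violates (6) for $B=G\setminus U$, replace $U$ by $U\cup C$. Each step removes more than $d\,\mathrm{vol}(C)+\sigma$ from the volume of $G\setminus U$. If the sets used are $C^1,\dots,C^n$, then
$$d\sum_{i=1}^n\mathrm{vol}(C^i)+n\sigma\le\gamma.$$
So the process stops with $n\le1/\sigma$ and $\mathrm{vol}(U)\le\gamma/d$. At that point $G\setminus U$ is spread. ∎

**Proof of Lemma 4.** There are at most $2^{r\ell^{r-1}}$ cylinder intersections, and the empty set is one of them. Hence $\log|\mathcal U|\le r\ell^{r-1}/\sigma$.

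For a fixed $U\in\mathcal U$, put
$$F_U=\frac1N\sum_{j=1}^N\mathbf 1[q^j_e\in U]-\mathrm{vol}(U).$$
Hoeffding's lemma gives $\mathbb E\exp(\lambda F_U)\le\exp(\lambda^2/(8N))$ for all $\lambda>0$. By Jensen's inequality,
$$\mathbb E\max_{U\in\mathcal U}F_U\le\inf_{\lambda>0}\Big(\frac{\log|\mathcal U|}\lambda+\frac\lambda{8N}\Big)=\sqrt{\frac{\log|\mathcal U|}{2N}}\le\sqrt{\frac r{2\sigma p\ell}}.$$
The index that selects $q$ is independent of $(Q,\Pi)$. So $\Pr[q_e\in U_e]=\mathbb E[\mathrm{vol}(U_e)+F_{U_e}]$, and the claim follows. ∎

**Proof of Lemma 5.** Fix $\Pi$, so that the spread sets $B_e=G_e\setminus U_e$ are fixed. For a labeling $x$ of the vertices of $H$, let $\xi_e(x)=\mathbf 1[x_e\in B_e]$. For $A\subseteq H$, let
$$\tau(A)=\mathbb E_x\prod_{e\in A}\xi_e(x),$$
where $x$ is uniform. We claim that
$$\tau(A)\le(2d)^{|A|}.\tag{10}$$

We use induction on $|A|$. The empty set is trivial. Otherwise choose $e\in A$, and let $A_0$ consist of the edges of $A$ disjoint from $e$. At most $r\Delta$ edges meet $e$, including $e$ itself, so $|A_0|\ge|A|-r\Delta$.

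Fix $x$ outside $e$. The product over $A_0$ is then constant. Every other edge of $A\setminus\{e\}$ misses some vertex of $e$, because the edges are distinct sets of the same size. Its indicator therefore ignores some coordinate of $x_e$. The product of these indicators is thus the indicator of a cylinder intersection.

Apply (6) to this cylinder intersection, and then average over the labels outside $e$. This gives
$$\tau(A)\le d\,\tau(A\setminus\{e\})+\sigma\,\tau(A_0)\le\tfrac12(2d)^{|A|}+d^{\,r\Delta}(2d)^{|A|-r\Delta}\le(2d)^{|A|},$$
which proves (10).

Let $\xi=\sum_e\xi_e$ and $\lambda=\log(1+\frac1{2d})$. Expanding the product and using (10),
$$\mathbb E_x\exp(\lambda\xi(x))=\mathbb E_x\prod_{e\in H}\Big(1+\frac{\xi_e(x)}{2d}\Big)=\sum_{A\subseteq H}\frac{\tau(A)}{(2d)^{|A|}}\le2^m.$$
The Gibbs variational inequality states that $\mathbb E_\nu\varphi\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}\exp(\varphi)$ for all laws $\nu,\nu_0$ and every function $\varphi$ on a finite set. Take $\nu=\mathrm{Law}(q\mid\Pi)$, let $\nu_0$ be uniform, and let $\varphi=\lambda\xi$. Then
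$$\lambda\,\mathbb E[\xi(q)\mid\Pi]\le\mathrm{KL}(\nu\|\nu_0)+m\log2.$$
Since $q$ is uniform, the average of $\mathrm{KL}(\nu\|\nu_0)$ over $\Pi$ is $I(q;\Pi)$. Averaging over $\Pi$ and dividing by $\lambda$ completes the proof. ∎
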